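\documentclass[a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cm}{\mathcal{M}}
\newcommand{\ed}{\stackrel{d}{=}}
\newcommand{\st}{\le_{\mathrm{st}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Isotonic regression with an arbitrary signal and exchangeable noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Soloff, Guntuboyina and Pitman showed that, for a constant signal in exchangeable noise, each coordinate of the isotonic least squares estimator has the law of an order statistic of the running averages. We remove the restriction on the signal: for every signal, each coordinate has the law of an explicit min-max function of the running averages of the noise. From this identity we determine the risk, up to a universal rescaling of the loss, for every monotone signal, every exchangeable noise law and every convex loss. We also obtain a representation of Chernoff's distribution through the running averages of a one-sided Brownian motion.
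\end{abstract}

\section{Introduction}

Suppose we observe
\[
Y=\theta+Z,
\]
where the signal $\theta\in\R^n$ is deterministic and the noise $Z=(Z_1,\dots,Z_n)$ is exchangeable. The isotonic least squares estimator (LSE) is the Euclidean projection $\hat\theta=\Pi(Y)$ of $Y$ onto the cone $\cm^n$ of non-decreasing sequences. For a vector $x$ we write $\bar x_{u:v}$ for the mean of $x_u,\dots,x_v$, and we call $\bar Z_j:=\bar Z_{1:j}$ the running averages of the noise.

When $\theta=0$, Soloff, Guntuboyina \& Pitman \cite[Theorem 2.2]{SGP} proved that
\begin{equation}\label{eq-sgp}
\hat\theta_k\ed\bar Z_{(k)},
\end{equation}
the $k^{\text{th}}$ smallest of $\bar Z_1,\dots,\bar Z_n$. Every additive risk at a constant signal can therefore be read off from the marginal laws of the running averages. In particular, centered noise with variance $\sigma^2$ and pairwise correlation $\rho$ gives
\begin{equation}\label{eq-harmonic}
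\EE\|\hat\theta-\theta\|_2^2=\sigma^2\{\rho n+(1-\rho)H_n\},\qquad H_n:=\sum_{j=1}^n\frac1j .
\end{equation}
The proof of \eqref{eq-sgp} uses the equivalence principle of Sparre Andersen \cite{SA}, which needs the observations themselves to be exchangeable. The same is true of the description of the joint law of $\hat\theta$ in Abramson \& Pitman \cite{AP}. Neither applies to a signal that is not constant.

For such signals the finite-sample theory consists mainly of upper bounds on the risk; see Zhang \cite{Zhang}, Chatterjee, Guntuboyina \& Sen \cite{CGS}, Bellec \cite{Bellec} and, for independent heavy-tailed errors, Baraud \cite{Baraud}. In the Gaussian model with squared error loss, Chatterjee \cite{Chatterjee} characterized the risk through a localized Gaussian width, and Shang \cite[Theorem 6]{Shang} recently found its order explicitly at every monotone signal.

Our aim is to extend \eqref{eq-sgp} to all signals, keeping both its exactness and its generality in the noise. Theorem \ref{thm-main} states that for every $\theta\in\R^n$, monotone or not,
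\begin{equation}\label{eq-intro}
\hat\theta_k\ed\min_{1\le j_1<\dots<j_k\le n}\ \max_{1\le r\le k}\ \bigl\{\bar Z_{j_r}+\bar\theta_{k-r+1:k-r+j_r}\bigr\}.
\end{equation}
The noise still enters only through its $n$ running averages, and for $\theta=0$ the right side is $\bar Z_{(k)}$.

The identity yields a risk formula for all $\theta\in\cm^n$. Let
\[
m_k(t):=\#\{i\in\{k,\dots,n\}:\theta_i\le\theta_k+t\},\qquad t\ge0 .
\]
Theorem \ref{thm-risk} shows that for every convex loss $h$,
\begin{equation}\label{eq-intro-risk}
\EE\sum_{k=1}^nh(|\hat\theta_k-\theta_k|)\qquad\text{and}\qquad\sum_{k=1}^n\int_0^\infty h'(t)\,\PP\bigl(|\bar Z_{m_k(t)}|>t\bigr)\,dt
\end{equation}
bound each other once the argument of $h$ is rescaled by a universal constant. No independence, symmetry or moment condition is needed. At constant signals the two quantities are equal, by \eqref{eq-sgp}. Gaussian noise with $h(t)=t^2$ is the case treated in \cite{Shang}. We also show that a monotone signal of range $V$ adds at most $3\{2(1-\rho)\sigma^2V\}^{2/3}n^{1/3}$ to the right side of \eqref{eq-harmonic}.

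Section \ref{sec-main} proves \eqref{eq-intro} and gives a version for Brownian motion with a nonlinear drift. Section \ref{sec-risk} contains the risk calculations.

\section{Main Result}\label{sec-main}

Recall from \cite[Chapter 1]{RWD} that $\hat\theta$ is the vector of slopes of the greatest convex minorant of the partial sums of $Y$, and that
\begin{equation}\label{eq-minmax}
\hat\theta_k=\max_{u\le k}\min_{v\ge k}\bar Y_{u:v}=\min_{v\ge k}\max_{u\le k}\bar Y_{u:v}.
\end{equation}
We will use an expression that lies between these two. Fix $k$. For a real array $A(u,v)$ indexed by $1\le u\le k\le v\le n$, put
\[
\Gamma(A):=\min_{k\le v_k\le v_{k-1}\le\dots\le v_1\le n}\ \max_{1\le u\le k}A(u,v_u).
\]
The \emph{search of $A$ at level $z$} starts at $(k,k)$. From $(u,v)$ it moves to $(u-1,v)$ if $A(u,v)\le z$, and to $(u,v+1)$ otherwise. It stops when $u=0$, a left exit, or when $v=n+1$, a right exit.

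\begin{lemma}\label{lem-search}
The search of $A$ at level $z$ exits on the left if and only if $\Gamma(A)\le z$. If $A(u,v)=\bar Y_{u:v}$, then $\Gamma(A)=\hat\theta_k$.
\end{lemma}

\begin{proof}
If the exit is on the left, let $v_u$ be the column at which the search leaves row $u$. These columns show that $\Gamma(A)\le z$. Conversely, suppose $v_k\le\dots\le v_1$ and $A(u,v_u)\le z$ for all $u$. A search that enters row $u$ at a column at most $v_u$ leaves that row at a column at most $v_u$. By downward induction on $u$, it exits on the left. Finally,
\[
\max_u\min_vA(u,v)\le\Gamma(A)\le\min_v\max_uA(u,v),
\]
so the second claim follows from \eqref{eq-minmax}.
\end{proof}

A search inspects only a nested sequence of windows, and along nested windows exchangeable noise has the same law wherever the windows lie. This gives the main result.

\begin{theorem}\label{thm-main}
Let $\theta\in\R^n$ be arbitrary, let $Z$ be exchangeable, and let $\hat\theta=\Pi(\theta+Z)$. For each $k=1,\dots,n$,
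\begin{equation}\label{eq-main}
\hat\theta_k\ed G_k:=\min_{1\le j_1<\dots<j_k\le n}\ \max_{1\le r\le k}\ \bigl\{\bar Z_{j_r}+\bar\theta_{k-r+1:k-r+j_r}\bigr\}.
\end{equation}
\end{theorem}

\begin{proof}
Consider the arrays
\[
A(u,v)=\bar\theta_{u:v}+\bar Z_{u:v},\qquad A'(u,v)=\bar\theta_{u:v}+\bar Z_{v-u+1}.
\]
By Lemma \ref{lem-search}, $\Gamma(A)=\hat\theta_k$. The substitution $r=k-u+1$, $j_r=v_u-u+1$ turns the constraints $k\le v_k\le\dots\le v_1\le n$ into $1\le j_1<\dots<j_k\le n$. Hence $\Gamma(A')=G_k$.

Fix $z$, and fix one of the finitely many possible trajectories of a search, including its exit step. Before exiting it visits deterministic windows $I_1\subset I_2\subset\dots\subset I_l$ with $|I_j|=j$. The search of an array follows this trajectory exactly when, for each $j$, the entry at $I_j$ lies on a prescribed side of $z$. Some permutation of $\{1,\dots,n\}$ maps $\{1,\dots,j\}$ onto $I_j$ for every $j\le l$. Exchangeability therefore gives
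\[
\Bigl(\frac1j\sum_{i\in I_j}Z_i\Bigr)_{j\le l}\ed(\bar Z_j)_{j\le l},
\]
and the trajectory has the same probability for $A$ as for $A'$. Summing over the trajectories that exit on the left and applying Lemma \ref{lem-search}, we get $\PP(\hat\theta_k\le z)=\PP(G_k\le z)$.
\end{proof}

The idea of placing the next increment on the left or on the right according to the sign of the current sum comes from Feller's proof of the equivalence principle \cite[Section XII.8]{Feller}; see also Pitman \& Tang \cite{PT}. Here the windows are anchored at a fixed index $k$. Their positions are then known at each step, which is what allows a signal to be included.

\begin{remark}
All of $G_1,\dots,G_n$ can be computed in $O(n^2)$ operations: $G_k=g(k,k)$, where $g(0,v)=-\infty$, $g(u,n+1)=+\infty$ and
\[
g(u,v)=\min\bigl\{g(u,v+1),\ \max\{\bar\theta_{u:v}+\bar Z_{v-u+1},\ g(u-1,v)\}\bigr\}.
\]
The identity \eqref{eq-main} does not hold jointly in $k$. For $n\ge2$, $\theta=0$ and i.i.d.\ Gaussian noise, $\hat\theta$ has ties with positive probability, while the $G_k$ are almost surely distinct.
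\end{remark}

For a monotone signal, $\hat\theta_k$ lies stochastically between order statistics of the forward and backward running averages of the data. We write $\st$ for stochastic order.

\begin{corollary}\label{cor-sandwich}
Let $\theta\in\cm^n$, let $Z$ be exchangeable, and let $u\le k\le v$. Let $Q^-$ be the $(k-u+1)^{\text{th}}$ smallest of $\bar Y_{u:u},\dots,\bar Y_{u:n}$, and let $Q^+$ be the $(v-k+1)^{\text{th}}$ largest of $\bar Y_{v:v},\dots,\bar Y_{1:v}$. Then
\[
Q^-\st\hat\theta_k\st Q^+.
\]
\end{corollary}

\begin{proof}
In \eqref{eq-main}, keep only the terms with $r\le k-u+1$. For these, $j_r\le n-k+r\le n-u+1$, and monotonicity gives $\bar\theta_{k-r+1:k-r+j_r}\ge\bar\theta_{u:u+j_r-1}$. So $G_k$ is at least the $(k-u+1)^{\text{th}}$ smallest of the numbers $\bar Z_j+\bar\theta_{u:u+j-1}$, $j\le n-u+1$. This variable has the law of $Q^-$. The upper bound follows by \emph{reflection}, that is, by replacing each vector $x$ with $(-x_n,\dots,-x_1)$.
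\end{proof}

Theorem \ref{thm-main} also has a continuous-time form.

\begin{corollary}\label{cor-bm}
Let $W$ be a two-sided standard Brownian motion, and let $F:\R\to\R$ be continuous with $F(t)/|t|\to\infty$ as $|t|\to\infty$. Let $D$ be the left derivative at $0$ of the greatest convex minorant of $W+F$. Then
\begin{equation}\label{eq-bm}
D\ed\inf_v\ \sup_{r>0}\ \frac{W(r+v(r))+F(v(r))-F(-r)}{r+v(r)},
\end{equation}
where $v$ ranges over non-decreasing functions from $(0,\infty)$ to $[0,\infty)$.
\end{corollary}

\begin{proof}
Write $X=W+F$, and for $r>0$ and $s\ge0$ put
\[
A(r,s)=\frac{X(s)-X(-r)}{r+s},\qquad A'(r,s)=\frac{W(r+s)+F(s)-F(-r)}{r+s}.
\]
Let $P\subset(0,\infty)$ and $Q\subset[0,\infty)$ be finite and nonempty. Both $\max_P\min_QA$ and $\min_Q\max_PA$ are at most $z$ exactly when $\min_{s\in Q}\{X(s)-zs\}\le\min_{r\in P}\{X(-r)+zr\}$, so they are equal. Along a nested sequence of intervals $[-r,s]$, the variables $W(s)-W(-r)$ have the same joint law as the variables $W(r+s)$. The proofs of Lemma \ref{lem-search} and Theorem \ref{thm-main} thus apply to these finite arrays and give
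\[
\max_{r\in P}\min_{s\in Q}A(r,s)\ed\min_v\max_{r\in P}A'(r,v(r)),
\]
with $v:P\to Q$ non-decreasing.

Let $Q$ increase to the non-negative rationals, and then let $P$ increase to the positive rationals. Both sides converge monotonically at each stage. The left side tends to $D$, because both its limit and $D$ are at most $z$ exactly when $X(t)-zt$ attains its minimum over $\R$ at some $t\ge0$.

The limit $\gamma$ of the right side is at most the right side of \eqref{eq-bm}, by continuity of $A'$. For the converse, take $z>\gamma$. For each $P$ in our sequence there is a non-decreasing $v_P$ with $A'(r,v_P(r))\le z$ on $P$. Almost surely, all the sets $\{s:A'(r,s)\le z\}$ are compact. A diagonal argument then gives a non-decreasing $v$ on the positive rationals with $A'(r,v(r))\le z$. By continuity, the right limits of $v$ satisfy the same inequality at every $r>0$.
\end{proof}

Take $F(t)=t^2$, and let $T=\operatorname{argmin}_t\{W(t)+t^2\}$, which has Chernoff's distribution \cite{Chernoff,Gro89}. The minimizer of $W(t)+t^2-zt$ has the law of $T+z/2$, and $T$ is symmetric, so $D\ed2T$. Hence
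\[
2T\ed\inf_v\ \sup_{r>0}\Bigl\{\frac{W(r+v(r))}{r+v(r)}+v(r)-r\Bigr\}.
\]
Corollary 2.3 of \cite{SGP} expresses the limit law of the LSE at a flat signal through the process $(W(t)/t)_{t>0}$. The last display does so for the cube-root limit law at a point of positive slope.

\section{Consequences for the Risk}\label{sec-risk}

By Theorem \ref{thm-main}, $\EE\sum_kh(|\hat\theta_k-\theta_k|)=\EE\sum_kh(|G_k-\theta_k|)$ for every signal and every measurable $h\ge0$. We now derive bounds that involve only the marginal laws of the running averages. Throughout this section $\theta\in\cm^n$ and $Z$ is exchangeable.

As in Groeneboom \cite{Gro85}, we work with the inverse of the estimator, one level at a time. Set $\theta_i=-\infty$ for $i\le0$ and $\theta_i=+\infty$ for $i>n$. For $y\in\R$ define
\begin{align*}
\tau(y)&=\#\{1\le k\le n:\theta_k\le y\},& M(y)&=\#\{1\le k\le n:\hat\theta_k\le y\},\\
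a_j(y)&=y-\theta_{\tau(y)+1-j},& b_j(y)&=\theta_{\tau(y)+j}-y .
\end{align*}
Thus $a_j$ and $b_j$ are the distances from $y$ to the $j^{\text{th}}$ signal value below and above $y$. Let $\bar b_j=(b_1+\dots+b_j)/j$ and $\xi_j=-\bar Z_j$. Reflection reverses and negates the errors, and it replaces the law of $(\xi_j)$ by that of $(-\xi_j)$.

We have $M(y-t)\ge k$ if and only if $\hat\theta_k\le y-t$. So Corollary \ref{cor-sandwich}, with $u=\tau(y)+1$, gives
\begin{equation}\label{eq-count}
\bigl(M(y-t)-\tau(y)\bigr)_+\st\#\{j\le n:\xi_j\ge\bar b_j(y)+t\},\qquad t\ge0 .
\end{equation}
Counting the indices with $\hat\theta_k+t\le y<\theta_k-s$ also gives
\begin{equation}\label{eq-hinge}
\sum_k(\theta_k-\hat\theta_k-t-s)_+=\int_\R\bigl(M(y-t)-\tau(y+s)\bigr)_+\,dy .
\end{equation}
Our first consequence is a distribution-free bound that reduces to the equality \eqref{eq-harmonic} at constant signals.

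\begin{corollary}
Suppose the components of $Z$ have mean zero, variance $\sigma^2$ and pairwise correlation $\rho$. With $V=\theta_n-\theta_1$,
\[
\EE\|\hat\theta-\theta\|_2^2\le\sigma^2\{\rho n+(1-\rho)H_n\}+3\{2(1-\rho)\sigma^2V\}^{2/3}n^{1/3}.
\]
\end{corollary}

\begin{proof}
Take $s=0$ in \eqref{eq-hinge}, apply \eqref{eq-count} and integrate over $t>0$:
\[
\EE\sum_k(\theta_k-\hat\theta_k)_+^2\le\sum_j\EE\,q_j(\xi_j),\qquad q_j(x):=2\int_\R(x-\bar b_j(y))_+\,dy .
\]
Here $q_j(x)=0$ for $x\le0$. Let $x>0$. Since $\bar b_j(y)\ge(\theta_1-y)_+$, and $\bar b_j(y)=\infty$ for $y\ge\theta_n$, we have $q_j(x)\le x^2+2Vx$. By convexity, $(x-\bar b_j(y))_+\le j^{-1}\sum_{k:\theta_k>y}(x-\theta_k+y)_+$, so also $q_j(x)\le nx^2/j$. Adding the reflected bound,
\begin{equation}\label{eq-sq}
\EE\|\hat\theta-\theta\|_2^2\le\sum_j\Bigl(\EE\bar Z_j^2+\min\Bigl\{2V\,\EE|\bar Z_j|,\ \frac nj\,\EE\bar Z_j^2\Bigr\}\Bigr).
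\end{equation}

The projection preserves sums and commutes with adding constants. Replacing $Z_i$ by $Z_i-\bar Z_n$ therefore lowers the risk by exactly $n\EE\bar Z_n^2=\sigma^2\rho n+\omega^2$, where $\omega^2=(1-\rho)\sigma^2$. The centered noise is exchangeable, and its $j^{\text{th}}$ running average has second moment $\omega^2(1/j-1/n)$. By \eqref{eq-sq}, its risk is at most
\[
\omega^2(H_n-1)+\int_0^\infty\min\Bigl\{\frac{2V\omega}{\sqrt x},\frac{n\omega^2}{x^2}\Bigr\}\,dx=\omega^2(H_n-1)+3(2\omega^2V)^{2/3}n^{1/3}.\qedhere
\]
\end{proof}

We turn to the two-sided result. A \emph{loss} is a convex function $h:[0,\infty)\to[0,\infty)$ with $h(0)=0$. Let $h'$ be its right derivative, and let $h_c(x)=h(cx)$. Denote the two quantities in \eqref{eq-intro-risk} by
\[
R(h,Z):=\EE\sum_kh(|\hat\theta_k-\theta_k|),\qquad U(h,Z):=\sum_k\int_0^\infty h'(t)\,\PP\bigl(|\bar Z_{m_k(t)}|>t\bigr)\,dt .
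\]
Both may be infinite. For $c\ge1$ we have $h_c'\ge ch'$, so $cR(h,Z)\le R(h_c,Z)$ and $cU(h,Z)\le U(h_c,Z)$.

\begin{theorem}\label{thm-risk}
There is a universal constant $C$ such that, for every $n$, every $\theta\in\cm^n$, every exchangeable $Z$ and every loss $h$,
\[
U(h_{1/C},Z)\le R(h,Z)\le U(h_C,Z).
\]
In particular, for $h(t)=t^p$ with $p\ge1$, the risk $\EE\|\hat\theta-\theta\|_p^p$ lies between $C^{-p}U(h,Z)$ and $C^pU(h,Z)$.
\end{theorem}

The proof gives $C=10^4$, which we have not tried to optimize. We first rewrite $U$ as an integral over levels. Define
\[
F_j(x)=\{y:b_j(y)\le x\},\qquad\psi_j(h,x)=\int_{F_j(x)}h'(b_j(y))\,dy .
\]
The function $\psi_j(h,\cdot)$ is non-decreasing and vanishes for $x\le0$. Let $c_j(t)$ be the number of windows of $j$ consecutive indices in $\{1,\dots,n\}$ on which $\theta$ has range at most $t$. Then $\#\{k:m_k(t)=j\}=c_j(t)-c_{j+1}(t)$. For $y\in[\theta_{u-1},\theta_u)$ we have $b_j(y)=\theta_{u+j-1}-y$. Changing variables on each of these intervals gives, for $x\ge0$,
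\[
\psi_j(h,x)=\int_0^xh'(t)\{c_j(t)-c_{j+1}(t)\}\,dt .
\]
It follows that $\psi_j$ is unchanged by reflection, and that
\begin{equation}\label{eq-U}
U(h,Z)=\sum_{j=1}^n\bigl\{\EE\psi_j(h,\xi_j)+\EE\psi_j(h,-\xi_j)\bigr\}.
\end{equation}

We need three lemmas. The first moves constants from the noise to the loss.

\begin{lemma}\label{lem-scale}
For $c\ge1$, $R(h,cZ)\le R(h_c,Z)$.
\end{lemma}

\begin{proof}
Let $e(s)=\Pi(s\theta+Z)-s\theta$ for $s\ge0$. The map $\Pi$ is continuous, and at each point it agrees with one of finitely many block-averaging maps. So $[0,\infty)$ splits into finitely many intervals, on each of which there is a fixed partition into blocks $B$ with $e_k(s)=\bar Z_B+s(\bar\theta_B-\theta_k)$ for $k\in B$. The function
\[
s\mapsto\sum_{k\in B}h_c\bigl(|\bar Z_B+s(\bar\theta_B-\theta_k)|\bigr)
\]
is convex, and by Jensen's inequality it is smallest at $s=0$. Hence $\sum_kh_c(|e_k(s)|)$ is non-decreasing on $[0,\infty)$. The error under noise $cZ$ is $c\,e(1/c)$, and the error under noise $Z$ is $e(1)$.
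\end{proof}

The second is a form of the classical cyclic lemma \cite{Spitzer}.

\begin{lemma}\label{lem-cyclic}
Let $K_i=\#\{j\le i:\xi_j\ge\xi_i\}$. For $1\le r\le i$,
\[
\PP(K_i\ge r\mid\xi_i,\dots,\xi_n)\ge\frac{i-r+1}{i}.
\]
\end{lemma}

\begin{proof}
Let $s_l=\sum_{q\le l}(Z_q-\bar Z_i)$ for $1\le l\le i$. Rotating $(Z_1,\dots,Z_i)$ so that $Z_l$ comes last preserves the law of $Z$ and the values $\xi_i,\dots,\xi_n$. It turns $K_i$ into $\#\{l'\le i:s_{l'}\le s_l\}$, which is at least $r$ for at least $i-r+1$ values of $l$.
\end{proof}

The third lemma concerns only the signal. The upper bound on the risk will involve the distances $b_i$ above a level, while the lower bound will involve the two-sided distance $d_m:=a_m\wedge b_m$. These need not be comparable at a single level, but they can be compared after integration.

\begin{lemma}\label{lem-cover}
If $1\le m\le j\le i\le\min(8m,n)$ and $x>0$, then
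\[
\int_{F_j(x)}h'(b_i(y)\wedge x)\,dy\le\int_{F_j(2x)}h_{36}'(d_m(y))\,dy .
\]
\end{lemma}

\begin{proof}
We count signal values with multiplicity. A level $y$ belongs to $F_j(x)$ exactly when $(y,y+x]$ contains at least $j$ signal values. Thus $F_j(2x)$ is a finite union of bounded intervals of the form $[\alpha,\beta)$, and $y\in F_j(x)$ implies $[y-x,y]\subset F_j(2x)$. It suffices to compare the integrals of the two integrands over each component $[\alpha,\beta)$ of $F_j(2x)$ that meets $F_j(x)$. Such a component has length at least $x$. Levels just below $\alpha$ lie outside $F_j(2x)$, so $[\alpha,\alpha+x]$ contains fewer than $j$ signal values.

Consider the grid $\mathcal T=\{\theta_{lm}:1\le l\le n/m\}$. Any $m$ consecutive indices include a multiple of $m$, so $d_m(y)\ge\operatorname{dist}(y,\mathcal T)$. Cut $[\alpha,\beta)$ at the grid points in its interior into consecutive pieces $P_1,\dots,P_L$, closed on the left, with lengths $\ell_1,\dots,\ell_L$. On $P_s$, the function $d_m$ is at least the distance to the nearer endpoint of $P_s$. Therefore
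\begin{equation}\label{eq-pieces}
\int_\alpha^\beta h_{36}'(d_m)\,dy\ge2\sum_{s=1}^Lh(18\ell_s).
\end{equation}

An interval containing nine distinct grid points contains more than $8m$ signal values. Let $s\le L-9$, and let $e$ be the right endpoint of $P_{s+8}$. For $y\in P_s$ the interval $(y,e]$ contains nine grid points, so $b_i(y)\le e-y$. Hence
\[
\int_{P_s}h'(b_i\wedge x)\,dy\le h(\ell_s+\dots+\ell_{s+8})\le\frac19\sum_{t=s}^{s+8}h(9\ell_t),
\]
and these pieces contribute at most $\sum_sh(9\ell_s)$ in total.

Let $\ell=\max_s\ell_s$. The interval $[\alpha,\alpha+x]$ contains at most eight grid points, so $x\le9\ell$. The remaining pieces, at most nine in number, thus contribute at most $9\ell\,h'(9\ell)\le h(18\ell)$. The two contributions together are at most the right side of \eqref{eq-pieces}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-risk}]
\emph{Upper bound.} Fix $y$ and $t\ge0$, and let $\nu=\tau(y+t)-\tau(y)$. Then $b_i(y)>t$ for $i>\nu$. By \eqref{eq-count},
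\begin{align*}
\EE\bigl(M(y-t)-\tau(y+t)\bigr)_+&\le\EE\,\#\{i>\nu:\xi_i\ge\bar b_i(y)+t\}\\
&\le\sum_{i=1}^n\PP\bigl(\bar b_i(y)\le\xi_i,\ t\le b_i(y)\wedge\xi_i\bigr).
\end{align*}
Let $\mu$ be the measure on $[0,\infty)$ with $\mu[0,t]=h'(t)$, so that $h(x)=\int(x-t)_+\,\mu(dt)$. Integrating with respect to $dy\,\mu(dt)$ and using \eqref{eq-hinge} with $s=t$, we get
\begin{equation}\label{eq-w}
2\,\EE\sum_kh_{1/2}\bigl((\theta_k-\hat\theta_k)_+\bigr)\le\sum_{i=1}^n\EE w_i(\xi_i),\qquad w_i(x):=\int_{\{\bar b_i\le x\}}h'(b_i\wedge x)\,dy .
\end{equation}

Let $\mathcal I_i=\{j\le i:\min(j,i+1-j)\ge i/8\}$. For $j\in\mathcal I_i$ we have $i\le8j$, and $b_j\le8\bar b_i$ because $i\bar b_i\ge(i+1-j)b_j$. Lemma \ref{lem-cover} with $m=j$, together with $d_j\le b_j$, gives
\[
w_i(x)\le\int_{F_j(8x)}h'(b_i\wedge8x)\,dy\le\psi_j(h_{36},16x),\qquad j\in\mathcal I_i .
\]
(For $x\le0$ all three terms vanish.) Fewer than $i/4$ of the indices $j\le i$ lie outside $\mathcal I_i$, and $\EE(K_i\mid\xi_i)\ge i/2$ by Lemma \ref{lem-cyclic}. Therefore
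\[
\frac i4\,\EE w_i(\xi_i)\le\sum_{j\in\mathcal I_i}\EE\bigl[w_i(\xi_i)\,1\{\xi_j\ge\xi_i\}\bigr]\le\sum_{j\in\mathcal I_i}\EE\psi_j(h_{36},16\xi_j).
\]
Since $\sum_{i=j}^{8j}4/i\le4(1+\log8)<14$, the sum on the right of \eqref{eq-w} is at most $14\sum_j\EE\psi_j(h_{36},16\xi_j)$. Adding the reflected bound and using \eqref{eq-U},
\[
R(h_{1/2},Z)\le7\,U(h_{36},16Z)\le U(h_{252},16Z).
\]
This holds for every loss and every exchangeable noise. Combining it with Lemma \ref{lem-scale},
\[
R(h,Z)\le R(h_{16},Z/16)\le U(h_{8064},Z).
\]

\emph{Lower bound.} Fix $y$ and drop it from the notation. Let $J$ be the largest $j\le n$ with $\xi_j\ge b_j$, and let $J=0$ if there is none. Note that $J\le n-\tau$. We claim that
\begin{equation}\label{eq-claim}
\PP(|M-\tau|\ge m)\ge\tfrac12\,\PP(J\ge4m-3),\qquad m\ge1 .
\end{equation}
We may assume that $k:=\tau+m\le n$, since otherwise the right side is zero. Put $u=\max(1,\tau-m+2)$ and $\kappa=k-u+1$, so that $u\le\tau+1$ and $\kappa\le2m-1$. Let $(\tilde\theta_u,\dots,\tilde\theta_n)$ be the isotonic fit to $(Y_u,\dots,Y_n)$.

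If $|M-\tau|<m$, then $u\le M+1\le k$. The index $M+1$ begins a constant piece of $\hat\theta$, so the convex minorant touches the partial sums at $M$. Hence $\bar Y_{M+1:v}\ge\hat\theta_{M+1}>y$ for all $v>M$, and \eqref{eq-minmax} gives $\tilde\theta_k>y$. Applying Theorem \ref{thm-main} to $(Y_u,\dots,Y_n)$, we conclude that
\[
\PP(|M-\tau|\ge m)\ge\PP(\tilde\theta_k\le y)=\PP(\tilde G\le y),
\]
where
\[
\tilde G=\min_{1\le j_1<\dots<j_\kappa\le n-u+1}\ \max_{r\le\kappa}\ \{\bar\theta_{k-r+1:k-r+j_r}-\xi_{j_r}\}.
\]

Suppose $J\ge1$ and $K_J\ge2m-1$. Choose $j_1<\dots<j_\kappa\le J$ with $\xi_{j_r}\ge\xi_J$ for all $r$. These indices are admissible because $J\le n-\tau\le n-u+1$. Moreover $k-r+j_r\le k-\kappa+J\le\tau+J$, so
\[
\bar\theta_{k-r+1:k-r+j_r}\le\theta_{\tau+J}=y+b_J\le y+\xi_{j_r}.
\]
Thus $\tilde G\le y$. The event $\{J=i\}$ depends only on $\xi_i,\dots,\xi_n$. For $i\ge4m-3$, Lemma \ref{lem-cyclic} therefore gives $\PP(J=i,\ K_i\ge2m-1)\ge\frac12\PP(J=i)$. Summing over $i$ proves \eqref{eq-claim}.

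Now $h(|\hat\theta_k-\theta_k|)$ is the integral of $h'(|y-\theta_k|)$ over the levels $y$ between $\theta_k$ and $\hat\theta_k$. At level $y$ the contributing indices are those with $\tau<k\le M$ or $M<k\le\tau$. With the convention $0\cdot\infty=0$, \eqref{eq-claim} yields
\begin{align*}
R(h,Z)&\ge\int_\R\sum_{m\ge1}h'(d_m)\,\PP(|M-\tau|\ge m)\,dy\\
&\ge\frac18\sum_{j=1}^n\int_\R h'(d_{\lceil j/4\rceil})\,\PP(\xi_j\ge b_j)\,dy
=\frac18\sum_{j=1}^n\EE\int_{F_j(\xi_j)}h'(d_{\lceil j/4\rceil})\,dy .
\end{align*}
Apply this to the loss $h_{36}$ and the noise $2Z$. Lemma \ref{lem-cover}, with $i=j$ and $m=\lceil j/4\rceil$, then gives $\sum_j\EE\psi_j(h,\xi_j)\le8R(h_{36},2Z)$. Adding the reflected bound and using \eqref{eq-U} and Lemma \ref{lem-scale},
\[
U(h,Z)\le16\,R(h_{36},2Z)\le R(h_{1152},Z).
\]
Replacing $h$ by $h_{1/1152}$ completes the proof.
\end{proof}

When the running averages are rescaled copies of $Z_1$, the formula reduces to a balance of bias and noise at each coordinate.

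\begin{corollary}
Let the $Z_i$ be i.i.d.\ with characteristic function $e^{-|\sigma s|^\alpha}$, where $1<\alpha\le2$ and $\sigma>0$. Let $p\ge1$, with $p<\alpha$ if $\alpha<2$. Then for every $\theta\in\cm^n$,
\[
\EE\|\hat\theta-\theta\|_p^p\asymp\sum_{k=1}^nt_k^p,\qquad t_k:=\sup\{t>0:t\,m_k(t)^{1-1/\alpha}\le\sigma\},
\]
with constants depending only on $\alpha$ and $p$.
\end{corollary}

\begin{proof}
By stability, $\PP(|\bar Z_{m_k(t)}|>t)=\PP(|Z_1|>t\,m_k(t)^{1-1/\alpha})$. Since $m_k$ is non-decreasing, this is at least $\PP(|Z_1|>\sigma)$ for $t<t_k$, and at most $\PP(|Z_1|>\sigma t/t_k)$ for $t>t_k$. The $k^{\text{th}}$ term of $U$ thus lies between $t_k^p\,\PP(|Z_1|>\sigma)$ and $t_k^p(1+\EE|Z_1/\sigma|^p)$.
\end{proof}

The case $\alpha=p=2$ is the one settled in \cite{Shang}, and a similar local balance appears in Cator's pointwise analysis \cite{Cator}. All of our results rely on the noise being added to the signal. We do not know whether the inequalities of Corollary \ref{cor-sandwich} remain true for independent observations that are only stochastically increasing, as in binary regression.

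\end{document}
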